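# The joint conic radius of a set of matrices and of its transpose

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a compact set of $n\times n$ matrices leaves a proper cone invariant, its joint conic radius overestimates its joint spectral radius by a factor of at most $n$. The transposed set, acting on the dual cone, gives a second estimate with the same guarantee. We prove a trade-off between the two overestimation factors. For nonnegative matrices their sum is at most $n+1$, and every pair of factors $\ge 1$ with such a sum occurs. For an arbitrary proper cone the sum is at most $n+60$, while the bound $n+1$ fails for some cone in every dimension $n\ge4$. The better of the two estimates therefore has worst-case factor exactly $(n+1)/2$ for the positive orthant, and we show that this factor is $n/2+O(1)$ for every polyhedral cone. The main tool is an inequality between the trace and the rank of a block matrix. We also find a trace formula for the exact accuracy of a single conic radius, which shows that this accuracy is the same for a cone and for its dual.

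## 1 Introduction

The joint spectral radius of a compact set $\mathcal M$ of real $n\times n$ matrices is

$$\hat\rho(\mathcal M)=\lim_{k\to\infty}\max\{\|A_1\cdots A_k\|^{1/k}: A_i\in\mathcal M\}.$$

Introduced in [15], it governs the stability of switched systems, the regularity of wavelets and the growth of many combinatorial sequences; see [9]. Whether $\hat\rho\le1$ is undecidable [4], so one usually works with bounds that can be computed by convex optimization [1, 3, 13].

The simplest such bound is available when the matrices leave a cone $K$ invariant. The *joint conic radius* $\hat\sigma(\mathcal M)$ is the infimum of the numbers $\lambda\ge0$ for which some $v\in\operatorname{int}K$ satisfies $\lambda v-Av\in K$ for all $A\in\mathcal M$. Blondel and Nesterov [2] proved that

$$\hat\rho(\mathcal M)\le\hat\sigma(\mathcal M)\le n\,\hat\rho(\mathcal M)\tag{1}$$

for nonnegative matrices. Protasov, Jungers and Blondel [14] proved (1) for every cone.

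The transposed set $\mathcal M^T$ leaves the dual cone invariant. It has the same joint spectral radius as $\mathcal M$, but usually a different conic radius. In one example of [14], the ratios $\hat\sigma(\mathcal M)/\hat\rho$ and $\hat\sigma(\mathcal M^T)/\hat\rho$ are $n$ and $1$. In another both are $n/2$, so transposition cannot remove the linear dependence on $n$. To our knowledge, no general guarantee better than $n$ has been known for the smaller ratio, even for nonnegative matrices.

In both examples the ratios add up to about $n$. This suggests a question: *does a large error for $\mathcal M$ force a small error for $\mathcal M^T$?* We show that it does:

$$\hat\sigma(\mathcal M)+\hat\sigma(\mathcal M^T)\le(n+1)\,\hat\rho(\mathcal M)\qquad\text{for }K=\mathbb R^n_+,\tag{2}$$

$$\hat\sigma(\mathcal M)+\hat\sigma(\mathcal M^T)\le(n+60)\,\hat\rho(\mathcal M)\qquad\text{for every cone }K.\tag{3}$$

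Inequality (2) is sharp and has a short proof. One might expect it to hold for all cones, as (1) does, but it already fails in $\mathbb R^4$. Inequality (3) needs a different argument, which counts the zeros of a determinant in a half-plane. It is optimal up to the additive constant. We have not optimized that constant, and (3) improves on (1) only for $n>60$.

**Outline.** Section 2 collects notation and known facts. In Section 3 we express conic radii through traces, prove (2) and (3) (Theorems 3 and 4), and show that (2) does not extend to all cones. Section 4 gives the consequences for computing $\hat\rho$. Section 5 treats polyhedral, Lorentz and semidefinite cones. Two classical analytic lemmas are proved in the appendices.

## 2 Notation and auxiliary results

All cones are proper, that is, closed, convex, pointed and with nonempty interior. The dual of $K\subset\mathbb R^n$ is $K^*=\{g:(g,x)\ge0\ \ \forall x\in K\}$. We write $v\ge x$ if $v-x\in K$, and $v\ge G$ if this holds for all $x\in G$. Vectors of the dual space are ordered by $K^*$, and $\hat\sigma(\mathcal M^T)$ is always taken with respect to $K^*$. We denote by $e_i$ the basis vectors, by $e$ their sum, and by $\rho(A)$ the spectral radius of $A$. Sets of matrices are nonempty and compact, and $\mathcal M_k$ is the set of products of $k$ matrices from $\mathcal M$.

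**Proposition 1.** [9, 15] *One has $\hat\rho(\mathcal M_k)=\hat\rho(\mathcal M)^k$ and $\hat\rho(\mathcal M^T)=\hat\rho(\mathcal M)$. For every $r>\hat\rho(\mathcal M)$ there is a norm with $\|Ax\|\le r\|x\|$ for all $x$ and all $A\in\mathcal M$.*

Following [14], let $\alpha(K)$ be the largest number such that every nonempty convex compact set $G\subset K$ contains a point $v$ with $v/\alpha(K)\ge G$.

**Theorem 1.** [14, Theorems 4–6] *If $\mathcal M$ leaves $K\subset\mathbb R^n$ invariant, then $\alpha(K)\hat\sigma(\mathcal M)\le\hat\rho(\mathcal M)\le\hat\sigma(\mathcal M)$, and $\alpha(K)\ge1/n$. Moreover, $\alpha=1/2$ for the Lorentz cone, and $\alpha=1/d$ for the cone $\mathcal K_d$ of positive semidefinite $d\times d$ matrices.*

For $G\subset K$ put

$$G^\sharp=\{h\in K^*:(h,x)\le1\ \ \forall x\in G\},$$

and define $H^\sharp\subset K$ for $H\subset K^*$ in the same way. Two convex bodies (convex compact sets with nonempty interior) $G\subset K$ and $H\subset K^*$ form an *antiblocking pair* if $H=G^\sharp$ and $G=H^\sharp$. For the orthant this notion goes back to Fulkerson [7]; for the semidefinite cone see [5].

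## 3 Main results

### 3.1 Conic radii and traces

**Definition 1.** For a nonempty convex compact set $G\subset K$, let

$$\tau(G)=\sup\Big\{\sum_i(g_i,x_i)\ :\ x_i\in G,\ \ g_i\in K^*,\ \ \sum_i g_i\in G^\sharp\Big\},$$

where the sums are finite. For $H\subset K^*$, define $\tau(H)$ by exchanging $K$ and $K^*$.

The next lemma is a variant of a duality used by Matsumoto and Kimura [11], who prescribe the sum $\sum g_i$ and relate the resulting quantity to Minkowski's measure of asymmetry.

**Lemma 1.** *The number $\tau(G)$ is the smallest $\lambda\ge0$ such that $\lambda v\ge G$ for some $v\in G$. In particular, $1/\alpha(K)=\sup_G\tau(G)$.*

*Proof.* For vectors as in Definition 1, the matrix with entries $(g_i,x_k)$ is nonnegative, has column sums at most $1$, and has rank at most $n$. Its trace is therefore at most $n$, so $\tau=\tau(G)$ is finite. If $\lambda v\ge G$ with $v\in G$, then $\sum(g_i,x_i)\le\lambda\sum(g_i,v)\le\lambda$. Hence $\tau\le\lambda$.

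Suppose that no $v\in G$ satisfies $\tau v\ge G$. Then the compact sets $\{v\in G:(g,\tau v-x)\ge0\}$, for $g\in K^*$ and $x\in G$, have empty intersection. So do finitely many of them, given by pairs $g_i,x_i$. The image of $G$ under $v\mapsto\big((g_i,\tau v-x_i)\big)_i$ is thus a convex compact set that misses the nonnegative orthant. Separate it strictly from the orthant, and absorb the nonnegative coefficients of the separating functional into the $g_i$. This gives

$$\sum_i(g_i,x_i)>\tau c,\qquad c=\max_{v\in G}\sum_i(g_i,v).$$

If $c=0$, the left side vanishes, which is impossible. If $c>0$, the vectors $g_i/c$ contradict the definition of $\tau$. $\square$

**Lemma 2.** *Let $\mathcal M$ leave $K$ invariant and let $r>\hat\rho(\mathcal M)$. There is an antiblocking pair $G,H$ with $\hat\sigma(\mathcal M)\le r\tau(G)$ and $\hat\sigma(\mathcal M^T)\le r\tau(H)$.*

*Proof.* Let $G_0$ be the intersection of $K$ with the unit ball of the norm from Proposition 1. Put $H=G_0^\sharp$ and $G=H^\sharp$. The set $H$ is bounded because $G_0$ meets $\operatorname{int}K$, and it has nonempty interior because $G_0$ is bounded. The same argument shows that $G$ is a convex body. From $G_0\subset G$ we get $G^\sharp\subset H$, and the reverse inclusion holds by the definition of $G$. So $G,H$ is an antiblocking pair.

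For $A\in\mathcal M$, the inclusion $AG_0\subset rG_0$ gives $A^TH\subset rH$, and then $AG\subset rG$. By Lemma 1 there is $v\in G$ with $\tau(G)v\ge G$. Since $G$ meets $\operatorname{int}K$, we have $v\in\operatorname{int}K$. Since $Av\in rG$, we have $Av\le r\tau(G)v$. The argument for $\mathcal M^T$ and $H$ is the same. $\square$

For lower bounds we use matrices of rank at most one. Take vectors

$$x_1,\dots,x_a,\ y_1,\dots,y_b\in K,\qquad g_1,\dots,g_a,\ h_1,\dots,h_b\in K^*,$$

and put $g=\sum g_i$ and $y=\sum y_j$. Their *pairing matrix* is

$$W=\begin{pmatrix}P&Q\\R&S\end{pmatrix},\qquad
\begin{aligned}P_{ik}&=(g_i,x_k),&Q_{ij}&=(g_i,y_j),\\ R_{ji}&=(h_j,x_i),&S_{jl}&=(h_j,y_l).\end{aligned}\tag{4}$$

It is nonnegative and has rank at most $n$. Let $\gamma(W)$ be the largest of the following numbers:

- the column sums of $P$, which are $(g,x_i)$;
- the sum of all entries of $Q$, which is $(g,y)$;
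- the entries of $R$, which are $(h_j,x_i)$;
- the row sums of $S$, which are $(h_j,y)$.

**Lemma 3.** *The set $\mathcal M=\{x_ig^T:i\le a\}\cup\{yh_j^T:j\le b\}$ leaves $K$ invariant, and*

$$\hat\rho(\mathcal M)\le\gamma(W),\qquad\hat\sigma(\mathcal M)\ge\operatorname{tr}P,\qquad\hat\sigma(\mathcal M^T)\ge\operatorname{tr}S.$$

*Proof.* Invariance is clear. A product of length $k$ has the form $c\,xh^T$, where $x$ is $y$ or some $x_i$, $h$ is $g$ or some $h_j$, and $0\le c\le\gamma(W)^{k-1}$. This proves the first inequality.

Let $v\in\operatorname{int}K$ satisfy $(g,v)x_i\le\lambda v$ for all $i$. Pairing with $g_i$ and summing gives $(g,v)\operatorname{tr}P\le\lambda(g,v)$. If $g\neq0$, then $(g,v)>0$, so $\lambda\ge\operatorname{tr}P$. If $g=0$, then $\operatorname{tr}P=0$. The same argument applied to the matrices $h_jy^T$ proves the last inequality. $\square$

As a first consequence, the constant $\alpha(K)$ in Theorem 1 is sharp for every cone, and neither of the two conic radii has a better guarantee than the other.

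**Theorem 2.** *For every cone $K$,*

$$\sup_{\mathcal M}\frac{\hat\sigma(\mathcal M)}{\hat\rho(\mathcal M)}=\frac1{\alpha(K)}=\sup_B\frac{\operatorname{tr}B}{\rho(B)}.$$

*Here $\mathcal M$ ranges over the sets that leave $K$ invariant and have $\hat\rho>0$, and $B$ over the finite sums $\sum x_ig_i^T$ with $x_i\in K$, $g_i\in K^*$ and $\rho(B)>0$. Consequently $\alpha(K^*)=\alpha(K)$.*

*Proof.* The first quantity is at most the second by Theorem 1. The matrices $B=\sum x_ig_i^T$ and $P=\big((g_i,x_k)\big)$ have the same nonzero eigenvalues, with multiplicities. For vectors as in Definition 1 we have $\rho(P)\le1$. So the second quantity is at most the third by Lemma 1.

Now take $B$ with $\operatorname{tr}B>0$, and let $r>\rho(B)$. The vector $c^T=e^T(I-P/r)^{-1}$ is positive and satisfies $c^TP\le rc^T$ entrywise. Replace $g_i$ by $c_ig_i$ and $x_i$ by $x_i/c_i$. This leaves $B$ unchanged and makes the column sums of $P$ at most $r$. Lemma 3, with $b=1$ and $y_1=h_1=0$, gives a set with $\hat\rho\le r$ and $\hat\sigma\ge\operatorname{tr}B$. It has $\hat\rho>0$ by (1). Letting $r\to\rho(B)$ shows that the third quantity is at most the first.

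Finally, $B\mapsto B^T$ exchanges the roles of $K$ and $K^*$ and preserves trace and spectral radius. $\square$

### 3.2 Nonnegative matrices

For the orthant we can describe all possible pairs of errors.

**Theorem 3.** *Let $K=\mathbb R^n_+$.*

*a) Every set $\mathcal M$ of nonnegative matrices satisfies $\hat\sigma(\mathcal M)+\hat\sigma(\mathcal M^T)\le(n+1)\hat\rho(\mathcal M)$.*

*b) If $\xi,\eta\ge1$ and $\xi+\eta\le n+1$, there is a set $\mathcal M$ of at most $2n$ nonnegative matrices with $\hat\rho(\mathcal M)=1$ and*

$$\hat\sigma(\mathcal M_k)=\xi,\qquad\hat\sigma(\mathcal M_k^T)=\eta\qquad\text{for all }k\ge1.$$

*Proof.* a) Let $G,H$ be an antiblocking pair. Put $v_i=\max_{x\in G}x_i>0$ and $v_i'=1/v_i$. Then $v\ge G$. Also $v'\ge H$, because $h_iv_i\le1$ for all $h\in H$. For $x\in G$ and $h\in H$ we therefore have

$$0\le(v'-h,\,v-x)=n-(v',x)-(h,v)+(h,x).$$

Since $(h,x)\le1$, the numbers $\lambda=\max_{h\in H}(h,v)$ and $\mu=\max_{x\in G}(v',x)$ satisfy $\lambda+\mu\le n+1$. Moreover $v/\lambda\in G$ and $v'/\mu\in H$, so Lemma 1 gives $\tau(G)+\tau(H)\le n+1$. Apply Lemma 2 and let $r\to\hat\rho(\mathcal M)$.

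b) Write $\eta=p+\theta$ with $p=\lfloor\eta\rfloor$, and put

$$u=(\underbrace{1,\dots,1}_{p},\theta,0,\dots,0),\qquad w=(\underbrace{0,\dots,0}_{p-1},1-\theta,1,\dots,1).$$

If $p=n$, this means $u=e$ and $w=e_n$. We have $(w,u)=1$, $u_1=w_n=1$, $(u,e)=\eta$ and $(w,e)=n+1-\eta\ge\xi$. Decrease the first $n-1$ entries of $w$, keeping them nonnegative, until $(w,e)=\xi$.

Apply Lemma 3 with $x_i=h_i=e_i$, $g_i=w_ie_i$ and $y_i=u_ie_i$. Here $\gamma(W)=1$, so the set

$$\mathcal M=\{e_iw^T\}\cup\{ue_j^T\}$$

satisfies $\hat\rho\le1$, $\hat\sigma(\mathcal M)\ge\xi$ and $\hat\sigma(\mathcal M^T)\ge\eta$. As $\rho(ue_1^T)=1$, we have $\hat\rho=1$.

The identities $(e_iw^T)(e_nw^T)=e_iw^T$ and $(ue_1^T)(ue_j^T)=ue_j^T$ show that $\mathcal M\subset\mathcal M_k$. So the lower bounds hold for every $k$. Each product has the form $c\,xh^T$ with $c\le1$, $x\in\{u,e_1,\dots,e_n\}$ and $h\in\{w,e_1,\dots,e_n\}$. Its row sums are at most $\xi$ and its column sums at most $\eta$. Taking $v=e$ in the definition of $\hat\sigma$ gives the upper bounds. $\square$

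**Remark 1.** If $G$ is the stable set polytope of a graph, then $\lambda$ and $\mu$ in part a) are its fractional chromatic number and its stability number. In that case $\lambda+\mu\le n+1$ is classical. It follows, for instance, from the inequality of Nordhaus and Gaddum [12] for the chromatic numbers of a graph and its complement.

### 3.3 Arbitrary cones

The preceding proof uses the least upper bound $v$ of $G$, which a general cone does not provide. The trade-off nevertheless survives, at a cost that does not depend on the cone or on the dimension.

**Theorem 4.** *If $\mathcal M$ leaves a cone $K\subset\mathbb R^n$ invariant, then*

$$\hat\sigma(\mathcal M)+\hat\sigma(\mathcal M^T)\le(n+60)\,\hat\rho(\mathcal M).$$

The trace of a contraction is at most its rank. We need a version of this fact for two coupled contractions, one in the $\ell_1$ norm and one in the $\ell_\infty$ norm.

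**Theorem 5.** *Let $W=\begin{pmatrix}P&Q\\R&S\end{pmatrix}$ be a real matrix with square diagonal blocks. Suppose that $\sum_i|P_{ik}|\le1$ for all $k$ and $\sum_l|S_{jl}|\le1$ for all $j$. Put*

$$q=\Big(\sum_{i,j}|Q_{ij}|\Big)\max_{i,j}|R_{ji}|.$$

*Then*

$$\operatorname{tr}P+\operatorname{tr}S\le\operatorname{rank}W+32q+171q^2.$$

The proof uses two classical facts. The first is Carleman's formula [10] for rational functions. The second is the Hadamard-type estimate of Fredholm theory, as in [8]. Their proofs are given in Appendices A and B.

For a nonzero polynomial $p$, let $\Lambda(p)$ be the sum of $\max(\operatorname{Re}\zeta,0)$ over its roots $\zeta$, counted with multiplicity.

**Lemma 4.** *If $p_1,p_2$ are polynomials with $p_1(z)/p_2(z)=1+O(z^{-2})$ as $z\to\infty$, then*

$$\Lambda(p_1)-\Lambda(p_2)=\frac1{2\pi}\int_{-\infty}^{\infty}\ln\left|\frac{p_1(\mathrm it)}{p_2(\mathrm it)}\right|dt.$$

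**Lemma 5.** *If a complex square matrix $Z$ satisfies $|Z_{ik}|\le c_i$ for all $i,k$, and $\nu=\sum c_i$, then $|\det(I-Z)|\le\exp(\nu+\nu^2/2)$.*

Counting the zeros of a perturbation determinant is a standard way to bound eigenvalues; see [6] and its references. Such bounds deteriorate near the unperturbed spectrum, where the resolvent is large. Here we only need the rank of one matrix, so we may let the perturbation depend on the spectral parameter. We make it vanish at the point where the resolvent bounds blow up.

*Proof of Theorem 5.* Let $a$ and $b$ be the sizes of $P$ and $S$. Put

$$\varphi(z)=\frac{144\,z^4}{(z+2)^2(z+3)^2},\qquad U(z)=(z-1)I+P,\qquad V(z)=(z-1)I+S,$$

$$W(z)=\begin{pmatrix}U(z)&\varphi(z)Q\\R&V(z)\end{pmatrix}.$$

Since $\varphi(1)=1$, we have $W(1)=W$. With $\psi(z)=\big((z+2)(z+3)\big)^{2a}$, the functions

$$p_1(z)=\psi(z)\det W(z),\qquad p_2(z)=\psi(z)\det U(z)\det V(z)$$

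are polynomials. The Schur complement formula gives

$$\frac{p_1(z)}{p_2(z)}=\det(I-Z(z)),\qquad Z(z)=\varphi(z)\,Q\,V(z)^{-1}R\,U(z)^{-1}.$$

The function $\varphi$ is bounded at infinity. Hence $Z(z)=O(z^{-2})$, and Lemma 4 applies.

*The roots.* The roots of $p_2$ are $-2$, $-3$, and the numbers $1-\lambda$, where $\lambda$ runs over the eigenvalues of $P$ and $S$. All these eigenvalues satisfy $|\lambda|\le1$, so

$$\Lambda(p_2)=a+b-\operatorname{tr}P-\operatorname{tr}S.$$

In a basis that begins with a basis of $\ker W$, the first $a+b-\operatorname{rank}W$ columns of $W(z)$ vanish at $z=1$. So $1$ is a root of $p_1$ of at least that multiplicity, and

$$\Lambda(p_1)\ge a+b-\operatorname{rank}W.$$

Lemma 4 now yields

$$\operatorname{tr}P+\operatorname{tr}S-\operatorname{rank}W\le\frac1{2\pi}\int_{-\infty}^\infty\ln|\det(I-Z(\mathrm it))|\,dt.\tag{5}$$

*The integral.* Let $z=\mathrm it$ with $t\ne0$, and put $s=|z-1|=\sqrt{1+t^2}>1$. By the Neumann series, the absolute column sums of $U(z)^{-1}$ and the absolute row sums of $V(z)^{-1}$ are at most

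$$\frac1{s-1}=\frac{s+1}{t^2}.$$

Every entry of $V(z)^{-1}RU(z)^{-1}$ therefore has modulus at most $(s+1)^2t^{-4}\max|R_{jl}|$. It follows that $|Z_{ik}|\le c_i$, where

$$c_i=|\varphi(\mathrm it)|\,\frac{(s+1)^2}{t^4}\,\max_{j,l}|R_{jl}|\,\sum_j|Q_{ij}|.$$

The inequality $(s-3)^2\ge0$ is equivalent to $3(s+1)^2\le4(t^2+4)$. Hence

$$\nu(t):=\sum_ic_i=\frac{144\,q\,(s+1)^2}{(t^2+4)(t^2+9)}\le\frac{192\,q}{t^2+9}.$$

Over the real line, $\int(t^2+9)^{-1}dt=\pi/3$ and $\int(t^2+9)^{-2}dt=\pi/54$. By Lemma 5, the right side of (5) is at most

$$\frac1{2\pi}\left(192q\cdot\frac\pi3+\frac{192^2q^2}2\cdot\frac\pi{54}\right)=32q+\frac{512}3q^2\le32q+171q^2.\qquad\square$$

*Proof of Theorem 4.* By Lemma 2, it suffices to show that $\tau(G)+\tau(H)\le n+60$ for every antiblocking pair.

Take $x_i,g_i$ as in the definition of $\tau(G)$, and $h_j,y_j$ as in the definition of $\tau(H)$. Then $G$ contains all $x_i$ and $y=\sum y_j$, while $H$ contains all $h_j$ and $g=\sum g_i$. So the pairing matrix (4) satisfies $\gamma(W)\le1$ and $\operatorname{rank}W\le n$.

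Subtract $1/2$ from every entry of the block $R$. This is a perturbation of rank one, and the new matrix satisfies the assumptions of Theorem 5 with $q\le1/2$. Therefore

$$\sum_i(g_i,x_i)+\sum_j(h_j,y_j)=\operatorname{tr}P+\operatorname{tr}S\le n+1+16+\frac{171}4<n+60.$$

The two systems of vectors were chosen independently, so we may take the supremum over each. $\square$

**Remark 2.** The quadratic term in Theorem 5 is necessary. Let $N=2^m$ with $m\ge1$. Take $P=S=I_N$ and $Q=I_N/\sqrt N$, and let $R$ be the Sylvester–Hadamard matrix. The eigenvalues of $R$ are $\pm\sqrt N$, each with multiplicity $N/2$. Hence $q=\sqrt N$ and $\operatorname{tr}W-\operatorname{rank}W=q^2/2$.

### 3.4 The orthant is not the worst cone

For a single conic radius, no cone is worse than the orthant. This is no longer true for the pair.

**Proposition 2.** *For every $n\ge4$ there are a polyhedral cone in $\mathbb R^n$ and a finite set $\mathcal M$ leaving it invariant such that*

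$$\hat\sigma(\mathcal M)+\hat\sigma(\mathcal M^T)\ge(n+1.1)\,\hat\rho(\mathcal M)>0.$$

*For $n=5$ there is also such a cone and set with $\min\{\hat\sigma(\mathcal M),\hat\sigma(\mathcal M^T)\}\ge3.02\,\hat\rho(\mathcal M)>0$.*

*Proof.* Every nonnegative block matrix $W$ of rank $n$, with square diagonal blocks, is a pairing matrix for an $n$-dimensional polyhedral cone. Indeed, let $L$ be its column space and put $K=L\cap\mathbb R_+^{a+b}$. The columns lie in $K$ and span $L$, so $K$ is a proper cone in $L$. Take the columns as $x_i,y_j$ and the coordinate functionals as $g_i,h_j$.

By Lemma 3, it remains to find matrices with $\gamma(W)\le1$ and large traces. The positivity of $\hat\rho$ then follows from (1). For $0<t\le0.6$ put

$$P=\begin{pmatrix}0.6&0.4&0\\0.4&0.6&0\\0&0&1.5t\end{pmatrix},\quad
Q=\begin{pmatrix}0.2&0&0\\0&0.2&0\\0&0&t\end{pmatrix},\quad
R=\begin{pmatrix}1&0&1\\0&1&1\\1&1&1\end{pmatrix},\quad S=I_3.$$

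Then $\gamma(W)=1$. The Schur complement

$$P-QR=\begin{pmatrix}0.4&0.4&-0.2\\0.4&0.4&-0.2\\-t&-t&0.5t\end{pmatrix}$$

has rank one, so $\operatorname{rank}W=4$. For $t=0.6$ we get $\operatorname{tr}P+\operatorname{tr}S=5.1$. Appending diagonal entries $1,0,0,0$ to $P,Q,R,S$, respectively, increases both the rank and the trace by one and preserves $\gamma$. This proves the first assertion.

For the second, take $t=0.58$ and append the diagonal entries $0.98,\ 0.0196,\ 1,\ 0.02$. These form a $2\times2$ block of rank one, so the rank becomes $5$. The entries of $Q$ sum to $0.9996$, and $\gamma(W)=1$. The traces are $\operatorname{tr}P=3.05$ and $\operatorname{tr}S=3.02$. $\square$

## 4 Computing the joint spectral radius

Applying Theorems 3 and 4 to $\mathcal M_k$ and using Proposition 1 gives the following bounds.

**Corollary 1.** *Let $\mathcal M$ leave $K\subset\mathbb R^n$ invariant. Put $c=n+1$ if $K=\mathbb R^n_+$, and $c=n+60$ otherwise. For every $k\ge1$,*

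$$\left[\frac{\hat\sigma(\mathcal M_k)+\hat\sigma(\mathcal M_k^T)}{c}\right]^{1/k}\le\hat\rho(\mathcal M)\le\Big[\min\{\hat\sigma(\mathcal M_k),\hat\sigma(\mathcal M_k^T)\}\Big]^{1/k}.$$

*The upper bound is at most $(c/2)^{1/k}$ times the lower bound.*

For a finite set of nonnegative matrices, both conic radii are found by linear programming and bisection [14]. To guarantee a factor $\exp(\varepsilon)$, one conic radius requires $k\ge\varepsilon^{-1}\ln n$, whereas the two together require

$$k\ge\varepsilon^{-1}\ln\frac{n+1}2.$$

By Theorem 3b), both requirements are exact in the worst case. The number of constraints is exponential in $k$, so the saving can far exceed the cost of solving a second problem. For two $5\times5$ matrices and $\varepsilon=0.1$, the required length drops from $17$ to $11$, and the number of products from $131072$ to $2048$.

This comparison concerns programs over the given cone and its dual. The ellipsoidal method [1, 3] has the better guarantee $n^{1/(2k)}$, but it solves semidefinite programs in $n(n+1)/2$ variables rather than linear programs in $n$ variables.

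## 5 Applications to particular cones

By Theorem 2, the worst-case error of one conic radius on a given cone $K$ is $1/\alpha(K)$. The corresponding quantity for the pair is

$$f(K)=\sup_{\mathcal M}\frac{\min\{\hat\sigma(\mathcal M),\hat\sigma(\mathcal M^T)\}}{\hat\rho(\mathcal M)},$$

where $\mathcal M$ leaves $K$ invariant and has $\hat\rho>0$. Theorem 3 gives $f(\mathbb R^n_+)=(n+1)/2$. This closes the gap between the upper bound $n$ in (1) and the lower bound $n/2$ of [14, Proposition 6].

### 5.1 Polyhedral cones

Up to an additive constant, transposition halves the worst-case error on every polyhedral cone.

**Theorem 6.** *Every polyhedral cone $K\subset\mathbb R^n$ satisfies*

$$\frac1{\alpha(K)}=n,\qquad\frac{n+1}2\le f(K)\le\frac n2+30.$$

*Proof.* The upper bounds follow from Theorems 1 and 4.

For the lower bounds, choose faces $\{0\}=F_0\subset F_1\subset\dots\subset F_n=K$ with $\dim F_i=i$, and points $x_i\in F_i\setminus F_{i-1}$. Faces of a polyhedral cone are exposed, so there are $h_i\in K^*$ that vanish on $F_{i-1}$ and satisfy $(h_i,x_i)=1$. In particular, $(h_i,x_k)=0$ for $k<i$. Replace $x_k$ by $\delta^kx_k$ and $h_i$ by $\delta^{-i}h_i$, with $\delta>0$. The matrix $\big((h_i,x_k)\big)$ keeps its unit diagonal and tends to $I$ as $\delta\to0$.

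Take $u,w$ from the proof of Theorem 3b), and put $g_i=w_ih_i$ and $y_j=u_jx_j$. Then $\operatorname{tr}P=\xi$ and $\operatorname{tr}S=\eta$. The pairing matrix tends to the one in that proof, so $\gamma(W)\to1$. Apply Lemma 3 with $(\xi,\eta)=(n,1)$ and with $\xi=\eta=(n+1)/2$. $\square$

### 5.2 Lorentz and semidefinite cones

The trade-off in Theorem 4 is governed by the dimension, which cannot be replaced by $1/\alpha(K)$. On the following cones, transposition gains nothing in the worst case. For $\mathcal K_d$ this is in line with [14, Proposition 7], which says that the ellipsoidal bound is invariant under transposition.

**Proposition 3.** *For the Lorentz cone in dimension $n\ge3$, one has $f=1/\alpha=2$. For $\mathcal K_d$, one has $f=1/\alpha=d$.*

*Proof.* The upper bounds follow from Theorem 1. Both cones are self-dual, and we obtain the lower bounds from Lemma 3.

For the Lorentz cone with axis $e_1$, take

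$$x_\pm=e_1\pm e_2,\qquad g_\pm=x_\pm/2,\qquad h_\pm=e_1\pm e_3,\qquad y_\pm=h_\pm/2.$$

Then $g=y=e_1$, $\gamma(W)=1$ and $\operatorname{tr}P=\operatorname{tr}S=2$.

For $\mathcal K_d$ with the trace inner product, take $x_\omega=\omega\omega^T$ and $g_\omega=x_\omega/(d\,2^d)$ for $\omega\in\{-1,1\}^d$. Take also $y_j=h_j=e_je_j^T$. Then $g=I/d$, $y=I$, $\gamma(W)=1$ and $\operatorname{tr}P=\operatorname{tr}S=d$. $\square$

## 6 Conclusion

We have determined, up to an additive constant, how large the errors of the two conic radii can be simultaneously.

First, for nonnegative matrices the possible pairs of overestimation factors form exactly the triangle $\xi,\eta\ge1$, $\xi+\eta\le n+1$.

Second, for other cones the sum can exceed $n+1$, but never $n+60$. This rests on a trace–rank inequality whose error term does not depend on the size of the matrix.

Third, the gain depends on the cone. Transposition improves the worst case by a factor tending to $2$ on polyhedral cones as the dimension grows. It gives no improvement on Lorentz cones of dimension at least three or on semidefinite cones.

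Several questions remain open. What is the best constant in Theorem 4? We only know that it lies between $1.1$ and $60$. Does (2) hold for all cones in $\mathbb R^3$? Is $\alpha(K)f(K)$ bounded below by a positive absolute constant, or can the gain from transposition be arbitrarily large?

## A Proof of Lemma 4

By assumption, $p_1$ and $p_2$ have the same degree, the same leading coefficient and the same sum of roots. The integral converges absolutely, because the integrand is $O(t^{-2})$ at infinity and has only logarithmic singularities.

For $\zeta=x+\mathrm iy$ we have

$$\ln\frac{|\mathrm it-\zeta|}{|t|}=\frac12\ln\Big(1+\frac{x^2}{(t-y)^2}\Big)+\ln\frac{|t-y|}{|t|}.$$

The first term has integral $\pi|x|$ over the real line. For $N>|y|$, the integral of the second term over $[-N,N]$ is

$$(N+y)\ln(N+y)+(N-y)\ln(N-y)-2N\ln N,$$

which tends to $0$ as $N\to\infty$. Factoring both polynomials, we obtain

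$$\int_{-\infty}^\infty\ln\left|\frac{p_1(\mathrm it)}{p_2(\mathrm it)}\right|dt=\pi\sum_{p_1(\zeta)=0}|\operatorname{Re}\zeta|-\pi\sum_{p_2(\zeta)=0}|\operatorname{Re}\zeta|.$$

Substitute $|x|=2\max(x,0)-x$. The linear terms cancel because the sums of the roots agree, which leaves $2\pi\big(\Lambda(p_1)-\Lambda(p_2)\big)$. $\square$

## B Proof of Lemma 5

By continuity we may assume that all $c_i>0$. The matrix $Z'$ with entries $Z'_{ik}=Z_{ik}\sqrt{c_k/c_i}$ is similar to $Z$, and $|Z'_{ik}|\le\sqrt{c_ic_k}$. The squared Euclidean length of row $i$ of $I-Z'$ is

$$1-2\operatorname{Re}Z'_{ii}+\sum_k|Z'_{ik}|^2\le1+2c_i+c_i\nu.$$

Hadamard's inequality gives

$$|\det(I-Z)|^2\le\prod_i(1+2c_i+c_i\nu)\le\exp(2\nu+\nu^2).\qquad\square$$
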